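# Where does bias reduction via Lipschitz conditions improve on higher order kernels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Mynbaev and Martins-Filho, with a light-tailed seed kernel, has bias $O(h^{2k})$ at every point where the centred differences of order $2k$ of a bounded continuous density are $O(h^{2k})$. We ask at how many of these points an ordinary kernel of order $2k$ (symmetric and satisfying a weighted square integrability condition) can do worse. We show that the points where a power of $h$ is lost form a countable union of sets, each covered by at most a power of $\log(1/r)$ intervals of length $r$. For every $k\ge2$ there can be uncountably many such points, and for $k\ge5$ we determine exactly which Hausdorff measures always vanish on them. At the other points there is no loss of order if $k\le4$, and at most a logarithmic loss if $k\ge5$. The distinction is real: for every $k\ge5$ there are a kernel and a density for which the order $h^{2k}$ is missed on a set of Hausdorff dimension one.

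**Keywords:** bias reduction; kernel density estimation; Lipschitz conditions; exceptional sets

**AMS Classification codes:** 62G07, 62G20, 26A24, 28A78

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a bounded continuous density $f$ on $\mathbb R$. The Rosenblatt–Parzen estimator $(nh)^{-1}\sum_jL((X_j-x)/h)$, with kernel $L$ and bandwidth $h$, has bias

$$B_L(x,h)=\int L(t)f(x+ht)\,dt-f(x).\tag{1}$$

For a kernel of order $2k$, the bound $B_L(x,h)=O(h^{2k})$ is usually derived from Taylor's formula. Mynbaev and Martins-Filho (2010) replaced differentiability by the Lipschitz condition

$$\Delta_h^{2k}f(x)\equiv\sum_{s=-k}^kc_{k,s}f(x+sh)=O(h^{2k}),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{k+s},\tag{2}$$

where the constant may depend on $x$. Their estimator $\hat f_k$ uses the kernel $M_k(t)=-c_{k,0}^{-1}\sum_{1\le|s|\le k}c_{k,s}|s|^{-1}K(t/s)$, built from a seed kernel $K$. Its bias is $-c_{k,0}^{-1}\int K(t)\Delta_{ht}^{2k}f(x)\,dt$, which is $O(h^{2k})$ wherever (2) holds, provided that $\int|K(t)|t^{2k}dt<\infty$. Mynbaev, Martins-Filho, and Aipenova (2016) extended the construction to derivatives.

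One argument for $\hat f_k$ is that (2) asks less of $f$ than Taylor's formula does. This compares two sufficient conditions. It leaves open whether ordinary kernels actually do worse under (2) and, if so, at how many points.

The closest result we know is due to Marcinkiewicz and Zygmund (1936): a measurable function has a Peano derivative of order $2k$ at almost every point where (2) holds. Ordinary kernels can therefore fail only on a Lebesgue null set. For first differences more is known. The points where a continuous function has a symmetric but not an ordinary derivative form a $\sigma$-porous set (Belna, Evans, and Humke 1978), which can be uncountable (Foran 1977). What a difference condition implies at a single point has been studied for geometric nodes by Fejzić (2025) and for three-term differences by Fejzić and Freiling (2026).

In this paper we answer the question for symmetric kernels of order $2k$ that satisfy the integrability condition (3) below. Among the points where (2) holds:

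(a) Those where some such kernel loses a power of $h$ form a countable union of sets whose covering numbers grow at most like powers of a logarithm. In particular, they form a set of Hausdorff and packing dimension zero. This set can be uncountable for every $k\ge2$. For $k\ge5$ the description is exact in terms of Hausdorff measures.

(b) If $k\le4$, then at all the other points every such kernel has bias $O(h^{2k})$.

(c) If $k\ge5$, then at the other points the loss is at most logarithmic. For a suitable kernel and density, an unbounded loss occurs on a set of Hausdorff dimension one.

The densities in our examples satisfy (2) at every point of the line, as Mynbaev and Martins-Filho require.

Section 2 defines the exceptional sets and studies an exponential sum attached to (2). Section 3 bounds the bias and the size of the exceptional set. Section 4 gives the constructions and examples, and Section 5 concludes.

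## 2. Lipschitz conditions, ordinary kernels and an associated exponential sum

### 2.1. *Lipschitz conditions and exceptional sets*

Throughout, $k\ge2$ and $f$ is a bounded continuous density.¹ The letters $c,C$ denote positive constants that may change from line to line. Let $\Lambda$ be the set of points where (2) holds as $h\to0$. Because $f$ is bounded, for $x\in\Lambda$ we have $|\Delta_h^{2k}f(x)|\le H(x)h^{2k}$ for all real $h$.

Let $\mathcal K_k$ be the class of even functions $L$ such that

$$\int L^2(t)(1+|t|)^{4k+2}dt<\infty,\qquad\int L=1,\qquad\int t^{2j}L(t)\,dt=0\quad(1\le j<k).\tag{3}$$

The first condition implies $\int|L(t)|(1+|t|)^{2k}dt<\infty$. With orders understood as $h\to0$, put

$$\begin{aligned}\mathcal E_k(f)&=\{x\in\Lambda:\ B_L(x,h)\text{ is not }O(h^{2k})\text{ for some }L\in\mathcal K_k\},\\ \mathcal E_k^*(f)&=\{x\in\Lambda:\ B_L(x,h)\text{ is not }O(h^{a})\text{ for some }L\in\mathcal K_k\text{ and some }a<2k\}.\end{aligned}$$

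We call a set *$m$-thin* if it can be covered by $O((\log(1/r))^m)$ intervals of length $r$ as $r\to0$. A gauge is a positive nondecreasing function $\gamma$ with $\gamma(0+)=0$, and $\mathcal H^\gamma$ is the corresponding Hausdorff measure.

Write $\mu_L(w)=\int|t|^wL(t)\,dt$. For the standard normal density $\varphi$, the function $\mu_\varphi(w)=2^{w/2}\Gamma((w+1)/2)/\sqrt\pi$ has no zeros. The Gaussian-based kernel of order $2k$ (Wand and Schucany 1990) is $W_k=\sum_{j<k}(-1)^j\varphi^{(2j)}/(2^jj!)\in\mathcal K_k$. We have

$$\mu_{W_k}(w)=\mu_\varphi(w)\prod_{j=1}^{k-1}\Big(1-\frac w{2j}\Big),\qquad\mu_{\varphi^{(2k)}}(w)=\mu_\varphi(w)\prod_{j=0}^{k-1}(w-2j).\tag{4}$$

Indeed, since $\mu_\varphi(w+2)=(w+1)\mu_\varphi(w)$, the quotients by $\mu_\varphi$ are polynomials of degrees $k-1$ and $k$, and the vanishing moments identify their roots.

### 2.2. *The exponential sum*

For a function $g$ on $(0,\infty)$ define

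$$Ag(h)=2\sum_{s=1}^kc_{k,s}g(sh),\qquad\tilde g(w)=\int_0^\infty g(h)h^{-w-1}dh,\qquad D(w)=2\sum_{s=1}^kc_{k,s}s^w.$$

The operator $A$ multiplies $h^w$ by $D(w)$, and $\widetilde{Ag}=D\tilde g$ wherever $\tilde g$ converges absolutely.² If $F_x(t)=\frac12\{f(x+t)+f(x-t)\}-f(x)$, then

$$\Delta_h^{2k}f(x)=AF_x(h),\qquad B_L(x,h)=\int L(t)F_x(ht)\,dt.\tag{5}$$

Thus condition (2) cannot detect a term $|t|^w$ in $F_x$ when $D(w)=0$, whereas an ordinary kernel can.

We call $a$ a *limit abscissa* if $D$ has zeros $w_j$ with $\operatorname{Re}w_j\to a$ and $\operatorname{Im}w_j\to\infty$. The next theorem explains the change between $k=4$ and $k=5$.

**Theorem 1** (a) *The real zeros of $D$ are $2,4,\dots,2k-2$, and they are simple. The number $2$ is a limit abscissa.*

(b) *If $k\le4$, there is $a_k\in(0,2k)$ such that $\sum_{s=1}^{k-1}|c_{k,s}|(s/k)^a<1$ for $a\ge a_k$. In particular, $D$ has no zeros with $\operatorname{Re}w\ge a_k$.*

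(c) *If $k\ge5$, every number in some neighbourhood of $2k$ is a limit abscissa.*

(d) *There are $c,\varepsilon_0>0$ such that, whenever $-1\le\operatorname{Re}w\le2k$ and $0<\varepsilon\le\varepsilon_0$, we have $|D|\ge c\varepsilon^{k-1}$ on some circle with centre $w$ and radius at most $\varepsilon$.*

*Proof* (a) Applying $\Delta_1^{2k}$ to even powers gives $D(2j)=0$ for $1\le j<k$, and $D(2k)=(2k)!$. A real exponential sum with $k$ terms has at most $k-1$ real zeros, counted with multiplicity. This proves the first assertion.

For limit abscissae we use Bohr's method (Apostol 1990, Chapters 7 and 8). Let $\chi$ be a completely multiplicative function of modulus one, and put $D_\chi(w)=2\sum_sc_{k,s}\chi(s)s^w$. The values of $\chi$ at the primes up to $k$ range over a torus. By Kronecker's theorem there are $b_j\to\infty$ such that $D(w+ib_j)\to D_\chi(w)$ locally uniformly. By Hurwitz's theorem, every real zero of $D_\chi$ is therefore a limit abscissa. Taking $\chi\equiv1$ completes (a).

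(b) At $a=2k$ the sum equals $4/16$, $399/729$ and $59712/65536$ for $k=2,3,4$. It is continuous and decreasing in $a$, and $c_{k,k}=1$.

(c) For every integer $m\ge3$, the largest prime $p\le m$ exceeds $2m/3$. For $m\le46$ this is shown by the primes $3,5,7,11,17,23,31$. For larger $m$ it follows from the existence of a prime between $y$ and $6y/5$ when $y\ge25$ (Nagura 1952).

If $k$ is odd, take $m=k$ and $s_0=p$. If $k$ is even, take $m=k/2$ and $s_0=2p$. Then $l=k-s_0$ is even and $0\le l<k/3$. The only multiples of $p$ up to $k$ are $p$ and, for even $k$, $2p$. Hence

$$\tfrac12D_\chi(a)=X+\chi(p)Y,$$

where $X$ and $Y$ do not depend on $\chi(p)$. We show that at $a=2k$ the function $|X|-|Y|$ takes both signs on the torus. The same then holds for all nearby $a$. By connectedness $|X|=|Y|$ somewhere, and a choice of $\chi(p)$ gives $D_\chi(a)=0$.

Put $T_s=\binom{2k}{k+s}s^{2k}$, with $T_{k+1}=0$. Since $\binom{2k}l\ge6^l$, $(1-l/k)^{2k}\ge(2/3)^{6l}$ and $6(2/3)^6>1/2$,

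$$T_{s_0}\ge2^{-k/3}k^{2k}>(2k)!/2.$$

The last inequality holds for $k=5$, and passing from $k$ to $k+1$ multiplies its left-hand side by more than $4(k+1)^2$.

At $\chi\equiv1$ we have $Y=T_{s_0}$ for odd $k$. For even $k$ we have $Y=T_{2p}-T_p\ge T_{s_0}/2$, because $T_{2p}/T_p\ge4^k/\binom{2k}{k+p}\ge2$. So $Y>(2k)!/4$ and $X=(2k)!/2-Y$, which gives $|X|<|Y|$.

For the opposite sign, the mean of $|X|^2-|Y|^2$ over the torus is $\sum_{p\nmid s}T_s^2-\sum_{p\mid s}T_s^2$. For even $k$ we have $p+1<s_0-1$ and

$$\frac{T_{p+1}}{T_p}=\frac{k-p}{k+p+1}\Big(1+\frac1p\Big)^{2k}\ge\frac54.$$

For either parity, the mean is therefore positive once we show that

$$T_{s_0-1}^2+T_{s_0+1}^2>T_{s_0}^2.\tag{6}$$

If $l=0$, then $T_{k-1}/T_k=2k(1-1/k)^{2k}\ge10(0.8)^{10}>1$.

If $l>0$ and $k\le14$, then $k$ is $8$, $9$ or $12$. In the first two cases $T_{s_0+1}/T_{s_0}$ is $\frac2{15}(7/6)^{16}>1$ and $\frac2{17}(8/7)^{18}>1$. For $k=12$ we have $T_9/T_{10}>0.58$ and $T_{11}/T_{10}>0.85$, which suffices.

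If $l>0$ and $k\ge15$, then

$$\frac{T_{s_0-1}T_{s_0+1}}{T_{s_0}^2}=\frac l{l+1}\cdot\frac{k+s_0}{k+s_0+1}\Big(1-\frac1{s_0^2}\Big)^{2k}\ge\frac l{l+1}\cdot\frac{25}{26}\Big(1-\frac{2k}{s_0^2}\Big).$$

This is at least $\frac23\cdot\frac{25}{26}\cdot\frac{139}{169}$ for $l=2$, and at least $\frac45\cdot\frac{25}{26}\cdot\frac7{10}$ for $l\ge4$. Both numbers exceed $1/2$, and (6) follows.

(d) Put $\alpha_j=D^{(j)}(w)/j!$. The Vandermonde matrix of $\log1,\dots,\log k$ is invertible, so $\max_{j<k}|\alpha_j|\ge c$. Also $D(w+z)=\sum_{j<k}\alpha_jz^j+O(|z|^k)$ for $|z|\le1$, uniformly in the strip.

Consider the radii $\rho=\varepsilon(2k)^{-2l}$, $0\le l\le k^2$. The ratio of two given nonzero terms $|\alpha_i|\rho^i$ and $|\alpha_j|\rho^j$, $i<j<k$, lies in $(1/(2k),2k)$ for at most one of these radii. For some radius, then, the largest term is at least $2k$ times each of the others. On that circle $|D|\ge c\rho^{k-1}-C\rho^k$, which proves the claim. ■

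## 3. Asymptotic properties

For $x\in\Lambda$, the Marchaud-type integral

$$I_x(w)=\int_0^\infty\Delta_h^{2k}f(x)\,h^{-w-1}dh$$

is analytic in the strip $0<\operatorname{Re}w<2k$. We call a nonreal pole of $I_x/D$ in this strip a *resonance at $x$*. Resonances are exactly what makes ordinary kernels lose a power of the bandwidth.

**Theorem 2** *Let $x\in\Lambda$ and $L\in\mathcal K_k$.*

(a) *If there is no resonance at $x$, then*

$$B_L(x,h)=\begin{cases}O(h^{2k}),&k\le4,\\O\big(h^{2k}(\log(1/h))^{k-1/2}\big),&k\ge5.\end{cases}$$

(b) *If $w$ is a resonance at $x$ and $\mu_L(w)\ne0$, then $B_L(x,h)$ is not $O(h^a)$ for any $a>\operatorname{Re}w$.*

*Consequently, $\mathcal E_k^*(f)$ is the set of points of $\Lambda$ with a resonance, and $W_k$ loses a power of $h$ at each of them. If $k\le4$, then $\mathcal E_k(f)=\mathcal E_k^*(f)$.*

*Proof* (a) On $(0,\infty)$ write $F_x=F^0+F^1$, where $F^0=F_x1_{(0,1]}$. The transform $\widetilde{F^0}$ is analytic for $\operatorname{Re}w<0$. The function $AF^0$ is bounded, vanishes for $h>1$ and equals $\Delta_h^{2k}f(x)$ for $h\le1/k$. Hence $\widetilde{AF^0}/D$ continues $\widetilde{F^0}$ meromorphically to $\operatorname{Re}w<2k$.

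There are no poles on the imaginary axis, since $F_x(0+)=0$ gives $\widetilde{F^0}(-\sigma+iy)=o(1/\sigma)$ as $\sigma\downarrow0$. For $\operatorname{Re}w>0$ the continuation equals $I_x/D-\widetilde{F^1}$, and $\widetilde{F^1}$ is analytic there. By Theorem 1(a), the only possible poles are simple ones at $2,\dots,2k-2$.

As $\int_0^1t^{2j-w-1}dt=1/(2j-w)$, we can choose $P(t)=\sum_{j=1}^{k-1}p_jt^{2j}$ so that the transform of $R=(F_x-P)1_{(0,1]}$ continues analytically to $\operatorname{Re}w<2k$. Put $Q=AR$. Since $AP=0$, we have $|Q(t)|\le Ct^{2k}$, and $Q(t)=0$ for $t>1$. Plancherel's theorem gives

$$\int|\tilde Q(\sigma+iy)|^2dy\le\frac C{2k-\sigma},\qquad\sigma<2k.\tag{7}$$

We now divide $\tilde Q=D\tilde R$ by $D$, using the classical minimum modulus argument. Let $\varepsilon$ be small and $a=2k-3\varepsilon$. For $-1\le\operatorname{Re}w\le a$, Theorem 1(d), the maximum principle and the mean value inequality give

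$$|\tilde R(w)|^2\le C\varepsilon^{2-2k}\max_{|z-w|\le\varepsilon}|\tilde Q(z)|^2\le C\varepsilon^{-2k}\iint_{|z-w|\le2\varepsilon}|\tilde Q(z)|^2,$$

where the last integral is with respect to area. Integrating along a vertical line and using (7), we obtain $\int|\tilde R(\sigma+iy)|^2dy\le C\varepsilon^{1-2k}$ for $-1\le\sigma\le a$. For $\sigma<-1$ this follows directly from the boundedness of $R$. The Paley–Wiener theorem for a half-plane (Rudin 1987, Theorem 19.2) and uniqueness of the transform now yield

$$\int_0^1|R(t)|^2t^{-2a-1}dt\le C\varepsilon^{1-2k},\tag{8}$$

with $C$ independent of $\varepsilon$.

By (3) and (5), $B_L(x,h)=\int L(t)(F_x-P)(ht)\,dt$. Where $|ht|>1$ we have $|(F_x-P)(ht)|\le C|ht|^{2k}$. Thus

$$|B_L(x,h)|\le Ch^{2k}+2\int_0^\infty|L(t)R(ht)|\,dt.\tag{9}$$

By the Cauchy–Schwarz inequality, (3) and (8), the integral is at most $Ch^{2k-3\varepsilon}\varepsilon^{1/2-k}$. The choice $\varepsilon=1/\log(1/h)$ gives the logarithmic bound.

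If $k\le4$, fix $\varepsilon$ so that $a\ge a_k$. The equation $AR=Q$ reads

$$R(t)=\tfrac12Q(t/k)+JR(t),\qquad Jg(t)=-\sum_{s=1}^{k-1}c_{k,s}g(st/k).$$

By Theorem 1(b), $J$ is a strict contraction both in $L_2((0,\infty),t^{-2a-1}dt)$ and in the norm $\sup_t|g(t)|t^{-2k}$. By (8), $R$ is the sum of the Neumann series in the first space. That series also converges in the second norm, so $|R(t)|\le Ct^{2k}$ almost everywhere. Now apply (9).

(b) By (5), $A$ maps $B_L(x,\cdot)$ to $h\mapsto\int L(t)\Delta_{ht}^{2k}f(x)\,dt$. If the bounded function $B_L(x,\cdot)$ were $O(h^a)$, taking transforms would give $D\tilde B_L=\mu_LI_x$ in the strip $0<\operatorname{Re}z<\min(a,2k)$. Then $\mu_LI_x/D$ would be analytic at $w$, a contradiction.

The final statements follow from (a), (b) and (4). ■

The variance of the estimator with kernel $L$ is at most $\|f\|_\infty\int L^2/(nh)$. So, with $h\asymp n^{-1/(4k+1)}$, its mean squared error at each point of $\Lambda\setminus\mathcal E_k^*(f)$ is $O(n^{-4k/(4k+1)})$, up to a logarithmic factor when $k\ge5$. This is the rate guaranteed for $\hat f_k$.

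We next show that resonances are rare. At one point, (2) controls one combination of $k$ dilations. When it holds at several nearby points, interpolation supplies enough further combinations to separate the dilations.

**Theorem 3** *The set $\mathcal E_k^*(f)$ is a countable union of sets, each of which is $m$-thin for some $m$. In particular, its Hausdorff and packing dimensions are zero. If $k\le4$, a single $m$, depending only on $k$, serves for all these sets.*

*Proof* For integers $H\ge1$, $N>4k^2+2$ and $l\ge2$, put

$$\Lambda_H=\{y\in[-H,H]:|\Delta_h^{2k}f(y)|\le Hh^{2k}\text{ for all }h\},\qquad q=1+N^{-2}.$$

Call $d$ a *rich scale* at $x$ if $\Lambda_H\cap[x-d,x+d]$ contains $N$ points at mutual distances at least $d^q$. Let $S_{H,N,l}$ be the set of $x\in\Lambda_H$ with no rich scale $d\le1/l$.

The part of $S_{H,N,l}$ in any interval of length $d\le1/l$ can be covered by $2N$ intervals of length $d^q$, as one sees by taking a maximal $d^q$-separated subset. By iteration, $S_{H,N,l}$ is covered by $C(2N)^j$ intervals of length $l^{-q^j}$. It is therefore $m$-thin with $m=\log(2N)/\log q$.

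We claim that if $x\in\Lambda_H$ has arbitrarily small rich scales, then it has no resonance with real part less than

$$b_N=2k-(4k^2+2)/N.$$

The claim and Theorem 2 give $\mathcal E_k^*(f)\subset\bigcup_{H,N,l}S_{H,N,l}$. When $k\le4$, a single $N$ with $b_N\ge a_k$ suffices. So it remains to prove the claim.

Define $U_j(y,h)=\int\varphi^{(j)}(t)f(y+ht)\,dt$. These functions are bounded, and $\partial_yU_j=-h^{-1}U_{j+1}$. For $1\le i\le k$ let

$$V_i(y,h)=\int\varphi^{(2i)}(t)\Delta_{ht}^{2k}f(y)\,dt=2\sum_{s=1}^kc_{k,s}U_{2i}(y,sh).$$

Then $|V_i(y,h)|\le Ch^{2k}$ for $y\in\Lambda_H$, and $|\partial_y^NV_i(y,h)|\le Ch^{-N}$ for all $y$. Moreover,

$$h^{2k-2i}\partial_y^{2k-2i}V_i(y,h)=2\sum_{s=1}^kc_{k,s}s^{2i-2k}U_{2k}(y,sh),\qquad1\le i\le k.\tag{10}$$

Let $d<1$ be a rich scale at $x$. Define $\eta$ by $d=\eta^{1+2k/N}$, and let $\eta\le h\le k\eta$. Consider the Taylor polynomial of degree $N-1$ of $V_i(\cdot,h)$ at $x$. At the $N$ separated points it is bounded by $C\{h^{2k}+(d/h)^N\}\le Ch^{2k}$. In the variable $(y-x)/d$, these points lie in $[-1,1]$ and are $d^{1/N^2}$-separated. Lagrange's formula therefore gives, for $0\le j\le2k-2$,

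$$|h^j\partial_y^jV_i(x,h)|\le C(h/d)^jd^{-1/N}h^{2k}\le C\eta^{b_N}.$$

The matrix of the system (10) is a Vandermonde matrix with rescaled columns, so it is invertible. Solving for the term with $s=1$, we find

$$|U_{2k}(x,h)|\le C\eta^{b_N},\qquad\eta\le h\le k\eta,\tag{11}$$

with $C$ independent of $d$.

Put $g_\eta(h)=U_{2k}(x,h)1_{\{h\ge\eta\}}$. Its transform is analytic for $\operatorname{Re}w>0$. The function $Ag_\eta$ equals $V_k(x,h)$ for $h\ge\eta$ and vanishes for $h<\eta/k$. In between, it is $O(\eta^{b_N})$ by (11). Hence, as $d\to0$ through rich scales,

$$D(w)\tilde g_\eta(w)\longrightarrow\int_0^\infty V_k(x,h)h^{-w-1}dh=\mu_{\varphi^{(2k)}}(w)I_x(w)$$

locally uniformly in $0<\operatorname{Re}w<b_N$. The limit vanishes at each zero of $D$ in this strip, to at least the same order as $D$. By (4), $\mu_{\varphi^{(2k)}}$ has no nonreal zeros. Thus $I_x/D$ has no nonreal pole there. ■

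## 4. Sharpness and examples

### 4.1. *Sharpness*

A single exceptional point is easily produced by adding a localised multiple of $\operatorname{Re}|y-x|^w$, with $w$ a nonreal zero of $D$ in the strip, to a smooth positive density. To obtain a Cantor set of them, each singularity must be hidden from the centred differences at its neighbours. We do this by repeated reflection.

**Theorem 4** *Let $w$ be a nonreal zero of $D$ with $a=\operatorname{Re}w\in(0,2k)$, and let*

$$0<m<\frac{\log2}{\log\{2k(1+2k-a)/a\}}.$$

*There are a compact set $S$ and a bounded, continuous, positive density $f$ such that:*

(a) *$f$ satisfies (2) at every point of $\mathbb R$;*

(b) *$\mathcal H^\gamma(S)>0$ for $\gamma(r)=(\log(1/r))^{-m}$;*

(c) *for some $c>0$, all $x\in S$ and all $L\in\mathcal K_k$,*

$$B_L(x,h)=c\operatorname{Re}\{\mu_L(w)h^w\}+O(h^{2k}).$$

*In particular, $S\subset\mathcal E_k^*(f)$.*

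*Proof* Put $q=2^{1/m}$. The bound on $m$ allows us to choose $0<\theta<a/(2k)$ with $\sigma\equiv q\theta-1>2k-a$. Let $d_{j+1}=d_j^q$, with $d_0$ so small that $d_{j+1}\le d_j/20$ for all $j$, and set

$$S=\Big\{\sum_{j\ge1}\epsilon_jd_j:\ \epsilon_j=\pm1\Big\}.$$

Give the signs the fair coin-tossing distribution. An interval of length $r\in[d_{j+1},d_j)$ is compatible with at most one choice of the first $j$ signs. Its mass is thus at most $2^{-j}\le C(\log(1/r))^{-m}$. The mass distribution principle gives (b).

Choose an even, smooth, complex-valued $\psi$, supported in $1/2\le|t|\le1$, with $\tilde\psi(w)=1$. Choose a smooth $\omega$ equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Define $r_j$ by $r_j^\theta=d_j/10$. For $j\ge1$ and $r_j<r\le r_{j-1}$, put

$$\Psi_r(y)=\sum_{l\ge0}(-1)^l\Big\{\psi\Big(\frac{y-(2l+1)d_j}r\Big)+\psi\Big(\frac{y+(2l+1)d_j}r\Big)\Big\}.$$

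The sum is locally finite and even in $y$. Pairing consecutive terms gives

$$|\Psi_r^{(i)}(y)|\le2r^{-i}\int|\psi^{(i+1)}|,\qquad i\ge0.\tag{12}$$

Furthermore,

$$\Psi_r(d_j+t)=\psi(t/r)+\sum_{l\ge1}(-1)^l\Big\{\psi\Big(\frac{t-2ld_j}r\Big)-\psi\Big(\frac{t+2ld_j}r\Big)\Big\},$$

and the last sum is odd in $t$. So the even part of $\Psi_r$ about each of the two points $\pm d_j$ is exactly $\psi(t/r)$.

Let $Z_j$ be the set of sums $\sum_{1\le i<j}\epsilon_id_i$. Its points are at least $d_{j-1}$ apart. Define

$$g_r(y)=\sum_{z\in Z_j}\omega\Big(\frac{y-z}{d_{j-1}}\Big)\Psi_r(y-z)\quad(r_j<r\le r_{j-1}),\qquad g(y)=\int_0^{r_0}r^{w-1}g_r(y)\,dr.$$

The summands of $g_r$ have disjoint supports. Thus $g_r$ is bounded uniformly in $r$, and it is supported within distance $d_{j-1}$ of $S$. It follows that $g$ is continuous, has compact support and is smooth outside $S$.

Fix $x\in S$ and let

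$$e_r(t)=\tfrac12\{g_r(x+t)+g_r(x-t)\}-\psi(t/r).$$

For $r_j<r\le r_{j-1}$, the point $x$ is within $2d_{j+1}$ of $z+d_j$ or $z-d_j$ for some $z\in Z_j$. The cut-off belonging to $z$ equals one on $[x-r^\theta,x+r^\theta]$. Also $d_{j+1}=d_j^q\le Cr^{1+\sigma}$. The identity for the even part and (12) give

$$|e_r^{(i)}(t)|\le Cd_{j+1}r^{-i-1}\le Cr^{\sigma-i},\qquad|t|\le r^\theta,\quad0\le i\le2k.$$

Let $P_r$ be the Taylor polynomial of $e_r$ at zero of degree less than $2k$. It is even, and for all $t$,

$$|e_r(t)-P_r(t)|\le C(r^{\sigma-2k}+r^{-2k\theta})t^{2k}.\tag{13}$$

For $|t|\le r^\theta$ this is Taylor's formula. For $|t|>r^\theta\ge r$ it follows from $|e_r(t)|\le C$ and $|P_r(t)|\le Cr^\sigma(t/r)^{2k}$.

Since $a+\sigma>2k$ and $a>2k\theta$, the right-hand side of (13) and the coefficients of $P_r$ are integrable against $r^{a-1}dr$ on $(0,r_0)$. In addition, $\int_0^{r_0}r^{w-1}\psi(t/r)\,dr=|t|^w$ for $|t|\le r_0/2$. So the even part of $g$ about $x$ is $|t|^w$, plus an even polynomial of degree less than $2k$, plus $O(t^{2k})$.

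Let $f$ be proportional to $\varphi+\delta\operatorname{Re}g$, with $\delta>0$ small enough to make this function positive. For $x\in S$,

$$F_x(t)=c\operatorname{Re}|t|^w+\sum_{j=1}^{k-1}p_j(x)t^{2j}+O(t^{2k}).$$

The remainder bound holds for all $t$, because $f$ is bounded and $a<2k$. Since $D(w)=D(2)=\dots=D(2k-2)=0$, Equation (5) gives (2) on $S$, and it also gives (c). Outside $S$, (2) follows from smoothness. The last statement follows by taking $L=W_k$. ■

By Theorem 1(a), a suitable zero exists for every $k\ge2$. So $\mathcal E_k^*(f)$ can always be uncountable, and powers of the logarithm are the right scale for its size. For $k\ge5$, Theorems 3 and 4 match exactly.

**Theorem 5** *Let $k\ge5$ and let $\gamma$ be a gauge. Then $\mathcal H^\gamma(\mathcal E_k^*(f))=0$ for every bounded continuous density $f$ if, and only if,*

$$\liminf_{r\to0}\gamma(r)(\log(1/r))^m=0\quad\text{for every }m>0.\tag{14}$$

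*The same is true if only densities satisfying (2) everywhere are considered.*

*Proof* Under (14), every $m$-thin set is $\mathcal H^\gamma$-null, and Theorem 3 applies. If (14) fails, then $\gamma(r)\ge c(\log(1/r))^{-m}$ for some $m$ and all small $r$. By Theorem 1(c), $D$ has nonreal zeros with real parts $a<2k$ arbitrarily close to $2k$. The upper bound on $m$ in Theorem 4 tends to infinity as $a\uparrow2k$. That theorem therefore supplies a density satisfying (2) everywhere with $\mathcal H^\gamma(\mathcal E_k^*(f))>0$. ■

For $k\le4$, the set $\mathcal E_k(f)$ coincides with $\mathcal E_k^*(f)$ and has dimension zero. This fails for every larger $k$.

**Theorem 6** *Let $k\ge5$. There are a continuous kernel $L\in\mathcal K_k$ supported in $[-1,1]$, a bounded continuous density $f$ satisfying (2) everywhere, and a compact set $S$ of Hausdorff dimension one such that*

$$\limsup_{h\to0}h^{-2k}|B_L(x,h)|=\infty\quad\text{for all }x\in S.$$

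*Proof* Let $\mathcal P$ be the set of real, even, smooth functions $\psi$ with compact support in $\mathbb R\setminus\{0\}$ such that $|\Delta_h^{2k}\psi(0)|\le h^{2k}$ for all $h$. We first find $L$ with

$$\sup_{\psi\in\mathcal P}\Big|\int L\psi\Big|=\infty.\tag{15}$$

Since $2k$ is a limit abscissa and $D'$ is bounded in vertical strips, there are $b_j\to\infty$ with $D(2k+ib_j)\to0$. Take a smooth, compactly supported $\omega$ equal to one on $[-1,1]$, and put

$$\psi_j(t)=t^{2k}\cos(b_j\log|t|)\,\omega(j^{-1}\log|t|).$$

Then $|\Delta_h^{2k}\psi_j(0)|\le\varepsilon_jh^{2k}$, where $\varepsilon_j=|D(2k+ib_j)|+C/j\to0$. Thus $\psi_j/\varepsilon_j\in\mathcal P$.

Let $\mathcal X$ be the space of even continuous functions supported in $[-1,1]$ whose moments of order less than $2k$ vanish, with the supremum norm. Fix an even continuous $v\ge0$, $v\not\equiv0$, supported in $1/2\le|t|\le1$. Choose even polynomials $p_j$ of degree less than $2k$ so that

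$$v_j(t)=v(t)\{\cos(b_j\log|t|)-p_j(t)\}$$

belongs to $\mathcal X$. By the Riemann–Lebesgue lemma, $p_j\to0$ and $\int v_j\psi_j\to\frac12\int v(t)t^{2k}dt>0$. So the functionals on $\mathcal X$ defined by $\psi_j/\varepsilon_j$ have unbounded norms. By the Banach–Steinhaus theorem, they are unbounded at some $V\in\mathcal X$. If $L_0\in\mathcal K_k$ is continuous and supported in $[-1,1]$, then $L_0$ or $L_0+V$ satisfies (15).

We now construct smooth functions $f_j$ and nested sets $S_j$, each a finite union of disjoint closed intervals of length $\ell_j$. Start with $f_0=\varphi$, $S_0=[0,1]$ and $r_0>0$ such that $r_0^{2k}<\varphi(3)$.

At step $j$, Taylor's formula bounds the functional (1), applied to $f_0+\dots+f_{j-1}$, by $C_jh^{2k}$ uniformly in $x$. Choose $\psi\in\mathcal P$ with $|\int L\psi|>2^j(C_j+j+1)$. Take $\lambda_j\ge4$ so large that $\psi$ is supported in $[-\lambda_j/4,\lambda_j/4]$ and $4^k\|\psi\|_\infty\le(\lambda_j/(2k))^{2k}$. Let $\Phi(y)=\sum_{l\in\mathbb Z}\psi(y-l\lambda_j)$.

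There is $\delta_j\in(0,1)$ such that, for $|y|\le\delta_j$ and all $h$,

$$\Phi(y)=0,\qquad|\Delta_h^{2k}\Phi(y)|\le2h^{2k},\qquad\Big|\int L(t)\Phi(y+t)\,dt\Big|>2^j(C_j+j+1).\tag{16}$$

Only the middle statement needs comment. For $|h|\ge\lambda_j/(2k)$ it follows from the bound on $\|\psi\|_\infty$. For small $h$ and $y$ the difference vanishes. On the remaining compact range of $h$, it follows from $\psi\in\mathcal P$ and uniform continuity.

Let $0\le\omega_j\le1$ be smooth, equal to one within distance $1/j$ of $S_{j-1}$, and zero beyond distance $2/j$. Put

$$f_j(y)=2^{-j}r_j^{2k}\Phi(y/r_j)\,\omega_j(y).$$

Let $S_j$ consist of those intervals of length $\ell_j=2\delta_jr_j$, centred at points of $\lambda_jr_j\mathbb Z$, that lie in $S_{j-1}$. Their gaps are at least $g_j=\lambda_jr_j/2$. Choose $r_j\le\min(r_{j-1},1/j)$ so small that the $g_j$ decrease and:

(i) $4^k\|f_j\|_\infty\le2^{-j}(jk)^{-2k}$;

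(ii) $(1+\|L\|_1)\|f_j\|_\infty\le2^{-j}r_{j-1}^{2k}$;

(iii) each interval of $S_{j-1}$ contains at least $m_j=\lceil\ell_{j-1}/(2\lambda_jr_j)\rceil$ intervals of $S_j$, and $m_j\ge\max\{2,(4/\ell_j)^{1-1/j}\}$.

Put $S=\bigcap_jS_j$. By (ii), $\sum_{j\ge0}f_j$ is bounded, continuous, positive and integrable. Outside $S$ the sum is locally finite, hence smooth.

Let $x\in S$ and $j\ge1$. Then $|\Delta_h^{2k}f_j(x)|\le2^{1-j}h^{2k}$, by (16) when $k|h|\le1/j$ and by (i) otherwise. So the sum satisfies (2) everywhere. By (16) and (ii), the functional (1) applied to the sum at $h=r_j$ has modulus at least

$$\{(C_j+j+1)-C_j-1\}r_j^{2k}=jr_j^{2k}.$$

Normalising the sum gives $f$.

Finally, a nested construction with at least $m_j$ subintervals in each interval, separated by decreasing gaps $g_j$, satisfies

$$\dim_HS\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_jg_j)}$$

(Falconer 2003, Example 4.6). Here $m_jg_j\ge\ell_{j-1}/4$, so (iii) gives $\dim_HS=1$. ■

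### 4.2. *Examples*

Let $\hat f_k$ have the Gaussian seed. Mynbaev and Martins-Filho compare $\hat f_2$ with the local quadratic estimator of Lejeune and Sarda (1992), whose kernel is $W_2$. For $k=2$ we have $D(w)=2(2^w-4)$, which vanishes at $w=2+2\pi i/\log2$. Theorem 4 gives a density for which $\hat f_2$ has bias $O(h^4)$ at every point, while on an uncountable set

$$B_{W_2}(x,h)=c\,h^2\cos(2\pi\log_2h+\vartheta)+O(h^4)$$

for constants $c>0$ and $\vartheta$. With $h=n^{-1/9}$, the mean squared error at these points is $O(n^{-8/9})$ for $\hat f_2$, and it is not $o(n^{-4/9})$ for the local quadratic estimator. By Theorem 3, no density exhibits such a gap on a set of points of $\Lambda$ of positive dimension.

The gap can be much wider. For $k=6$, write $\frac12D_\chi(a)=X-12\cdot5^a\chi(5)$. If $\chi(2)=1$ and $\chi(3)=-1$, then

$$X=-792+495\cdot2^a+220\cdot3^a+66\cdot4^a-6^a.$$

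This equals $-12$ at $a=0$ and has a positive derivative there, so $|X|<12\cdot5^a$ for small $a>0$. If $\chi(2)=\chi(3)=1$, then $X=-450$ at $a=0$. As in the proof of Theorem 1(c), every small $a>0$ is a limit abscissa. Hence, for each $\varepsilon>0$, there is a density for which $\hat f_6$ has bias $O(h^{12})$ at every point, while the bias of $W_6$ is not $O(h^\varepsilon)$ at uncountably many points.

## 5. Summary

For bounded continuous densities, the Lipschitz condition of order $2k\ge4$ gives the finite difference estimator a real advantage over ordinary symmetric kernels of the same order. A gain of a power of the bandwidth can occur at uncountably many points, but it is confined to a countable union of logarithmically thin sets. For $k\le4$ there is no other gain in order at points where the condition holds. For $k\ge5$ any other gain is at most logarithmic, and an unbounded gain can occur on a set of dimension one.

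We have not determined the best exponent of thinness for $k=2,3,4$, or the best power of the logarithm in Theorem 2. The kernel in Theorem 6 is not explicit, and we do not know whether it can be taken to be $W_k$.

## Notes

1. For $k=1$, condition (2) says that $F_x(t)=O(t^2)$, so both exceptional sets are empty. We consider only symmetric kernels because (2) does not involve the odd part of $f$ about $x$.
2. Up to a constant factor, $D(-w)$ is the finite sum used by Biane, Pitman, and Yor (2001) to approximate the alternating zeta function.

## References

Apostol, T.M. (1990), *Modular Functions and Dirichlet Series in Number Theory* (2nd ed.), New York: Springer.

Belna, C.L., Evans, M.J., and Humke, P.D. (1978), 'Symmetric and Ordinary Differentiation', *Proceedings of the American Mathematical Society*, 72, 261–267.

Biane, P., Pitman, J., and Yor, M. (2001), 'Probability Laws Related to the Jacobi Theta and Riemann Zeta Functions, and Brownian Excursions', *Bulletin of the American Mathematical Society*, 38, 435–465.

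Falconer, K. (2003), *Fractal Geometry: Mathematical Foundations and Applications* (2nd ed.), Chichester: Wiley.

Fejzić, H. (2025), 'The Marcinkiewicz–Zygmund Property for Riemann Differences with Geometric Nodes', arXiv:2507.11463.

Fejzić, H., and Freiling, C. (2026), 'The MZ-Property for Three-Term Differences', arXiv:2611.01406.

Foran, J. (1977), 'The Symmetric and Ordinary Derivative', *Real Analysis Exchange*, 2, 105–108.

Lejeune, M., and Sarda, P. (1992), 'Smooth Estimators of Distribution and Density Functions', *Computational Statistics & Data Analysis*, 14, 457–471.

Marcinkiewicz, J., and Zygmund, A. (1936), 'On the Differentiability of Functions and Summability of Trigonometrical Series', *Fundamenta Mathematicae*, 26, 1–43.

Mynbaev, K., and Martins-Filho, C. (2010), 'Bias Reduction in Kernel Density Estimation via Lipschitz Condition', *Journal of Nonparametric Statistics*, 22, 219–235.

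Mynbaev, K., Martins-Filho, C., and Aipenova, A. (2016), 'A Class of Nonparametric Density Derivative Estimators Based on Global Lipschitz Conditions', *Advances in Econometrics*, 36, 591–615.

Nagura, J. (1952), 'On the Interval Containing at Least One Prime Number', *Proceedings of the Japan Academy*, 28, 177–181.

Rudin, W. (1987), *Real and Complex Analysis* (3rd ed.), New York: McGraw-Hill.

Wand, M.P., and Schucany, W.R. (1990), 'Gaussian-Based Kernels', *Canadian Journal of Statistics*, 18, 197–204.
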